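# On Adaptive Regret Minimization by Restarts Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Reductions from regret to adaptive regret run copies of a base algorithm from different starting times and aggregate them with an expert algorithm. Aggregation is cheap for exp-concave losses. For general losses it adds a square-root term, which erases any fast rate of the base algorithm.

We show that aggregation is unnecessary. For any decision set and any bounded losses, an algorithm with regret $\rho$ attains adaptive regret $O(\rho\log T)$ against an oblivious adversary if it is restarted at suitable random times. The restart times are computed from $O(\log T)$ background copies. For convex losses a deterministic variant attains the same bound, with no curvature assumption. We also prove that the factor $\log T$ is necessary, that the restarts must be random, and that rates $n^\alpha$ with $0<\alpha<1/2$ cannot be made strongly adaptive by combining copies.

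## 1 Introduction

An online learner with small regret does well over the whole game, but it may do badly for a long stretch after the environment changes. Adaptive regret [HS09] rules this out by measuring the largest regret over any interval of time.

The standard way to control it is Follow-the-Leading-History (FLH) [HS09]. Copies of a base algorithm, called experts, are started at different times, and a multiplicative weights method combines them. Lu and Hazan [LH22] asked how many experts have to be kept alive, and showed that $O(\log\log T)$ suffice for near-optimal bounds.

We study the step that combines the experts. Despite its name, FLH plays an average of histories rather than following one, and the price of averaging depends on the losses. It is $O(\log T)$ under exp-concavity, and of order $\sqrt{|I|\log T}$ on an interval $I$ in general. For this reason [LH22] need different algorithms for their two loss classes. Their general look-back recursion allows a rate $n^\alpha$ for any $\alpha\le 1/2$, but takes as given that this rate survives aggregation. So we ask:

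> **Can a learner have small adaptive regret by following one history at a time, with restarting as its only operation? Can it keep a fast rate when the losses have no curvature?**

One might expect a negative answer. Selecting between two arbitrary experts costs $\Omega(\sqrt T)$ even for the square loss, and a restart throws away what was learned. Our main result is that the answer to both questions is positive, at the price of one logarithmic factor.

### 1.1 Summary of Results

Let the base algorithm have regret $\rho\ge1$. We give a randomized restart rule whose regret is $O(\rho\log T)$ on all intervals with high probability, even if each restart is charged an extra $\rho$. The guarantee is local: for a given interval, the base algorithm needs small regret only inside that interval.

| Reduction | Losses | Regret over $I$ | Experts |
|---|---|---|---|
| [HS09] | exp-concave | $O(\rho+\log T)$ | $T$ |
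| [HS09] | exp-concave | $O((\rho+\log T)\log T)$ | $O(\log T)$ |
| [LH22], for $\rho=O(\log T)$ | exp-concave | $O(\lvert I\rvert^\epsilon\log T/\epsilon)$ | $O(\log\log T/\epsilon)$ |
| [DGS15], [JOWW17] | bounded | $O(\rho\log T+\sqrt{\lvert I\rvert\log T})$ | $O(\log T)$ |
| This paper | bounded | $O(\rho\log T)$ | $O(\log T)$ |
| This paper | bounded | $O(\rho(\lvert I\rvert^\epsilon/\epsilon+\log T))$ | $O(\log\log T/\epsilon)$ |

*Table 1: Black-box reductions. The exp-concavity parameter is treated as a constant.*

It follows that in every bounded full-information game, the minimax adaptive regret is at most $O(\log T)$ times one plus the minimax regret. This factor cannot be improved.

For the square loss we determine the power of restarts exactly. The best adaptive regret of a randomly restarted running mean is $\Theta(\log^2T)$. Every deterministic restart rule suffers $\Omega(T^{1/3})$.

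### 1.2 Related Works

**Reductions to adaptive regret.** The reductions of [HS09, GLL12, DGS15, JOWW17, LH22] all bound the regret of an expert algorithm against one of the copies. Refined expert algorithms replace $|I|$ by a data-dependent quantity [LS15, Cut20], which a bound on the base regret does not control. Recent fast rates in changing environments use mixability [ZZS25] or strong convexity [SOL26]. We know of no earlier reduction to adaptive regret that preserves rates below $\sqrt T$ for general losses. Our schedule of background copies uses the geometric covering of [DGS15] and the doubly exponential lifespans of [LH22].

**Doubling a stake.** Two earlier ideas underlie our rule. The Phased Aggression algorithm of Even-Dar, Kearns, Mansour and Wortman [EKMW08] restarts a no-regret algorithm and doubles its weight each time a fixed baseline falls behind. Awerbuch, Azar, Fiat and Leighton [AAFL96] commit to a candidate with probability exponential in its past successes. We run such a doubling from every starting time, against a baseline that is itself a copy of the learner, and use the profit to pay for discarding that baseline.

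The combiner of Bhaskara, Cutkosky, Kumar and Purohit [BCKP20] also avoids a square-root term at a multiplicative logarithmic price. It concerns the static regret of algorithms that share one time interval.

**Restarts and dynamic regret.** Restarting when a change is detected is a standard method in stochastic environments [AGO19, BW19, WL21], where concentration makes false alarms rare. An adversary can trigger false alarms at will, so we have to make them pay for themselves. For adversarial curved losses, the optimal dynamic regret was obtained through FLH in [BW21, BW22]. We pass to dynamic regret by unbiased rounding of the comparator, in the spirit of [WYY+26].

### 1.3 Paper Outline

Section 2 fixes the setting. Section 3 gives the basic rule and its analysis. Section 4 reduces the number of experts and gives the deterministic variant. Section 5 states the lower bounds, and Section 6 gives applications.

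## 2 Setting

The rounds are $0,\dots,T-1$, with $T\ge2$, and *time $t$* is the moment just before round $t$. In round $t$ the learner plays $x_t$ from an arbitrary set $\mathcal K$ and then observes the function $\ell_t$.

**Assumption 1.** The losses take values in $[0,1]$ and are fixed before the game.

Losses that are $G$-Lipschitz on a domain of diameter $D$ are covered by shifting and dividing by $GD$. For deterministic learners the second condition is no restriction.

Let $\mathcal A$ be a deterministic base algorithm and let $\mathcal A_s$ be a copy started at time $s$. We write $A_s[r,t)$ for the total loss of this copy in rounds $r,\dots,t-1$, and $L_u[r,t)$ for that of a comparator $u$. The learner's regret on an interval $I$ is
$$\mathrm{Regret}(I,u)=\sum_{t\in I}\big(\ell_t(x_t)-\ell_t(u)\big).$$

**Definition 1.** Let $\rho\ge1$. A pair $(I,u)$ is *$\rho$-easy* if $A_s[s,t)\le L_u[s,t)+\rho$ for every $[s,t)\subseteq I$.

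If $\mathcal A$ has regret at most $\rho$ on all sequences of length at most $T$, then every pair is $\rho$-easy. Our algorithms take $\rho$ and $T$ as inputs.

**Definition 2.** A *restart rule* plays the decisions of one copy of $\mathcal A$. At any time it may, depending on the past, discard that copy for good and continue with a fresh one. Its *charged regret* on $I$ is its regret plus $\rho$ for each round of $I$ in which a fresh copy begins to play.

## 3 A Restarting Algorithm for Adaptive Regret

The algorithm works in epochs. An epoch that starts at time $a$ has an *anchor* $\mathcal A_a$, and it opens further copies, called *trials*, in the background. The *lead* at time $t$ of a trial opened at time $r$ is
$$A_a[r,t)-A_r[r,t).$$

A trial succeeds when its lead reaches a threshold $h$, which is a large multiple of $\rho$. A learner that switches to a trial at its opening, and leaves it at its success, has negative regret on the epoch. The difficulty is to identify such a trial in advance.

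We use a lottery in which every success passes twice its number of tickets to the next trial. If the anchor has large regret on some interval, a chain of successes forms and the tickets run out. When they run out, a constant fraction of them belongs to trials that succeeded.

---

**Algorithm 1: Restart by Lottery, Basic Version**

Input: $\mathcal A$, horizon $T$, thresholds $g,h$. Set $M=2T$.

To start an epoch at time $a$, start the anchor $\mathcal A_a$ and follow it, set $W=0$, and draw $U$ uniformly from $\{1,\dots,2M\}$. Then, for $t=a,a+1,\dots,T-1$:

1. If some open trial has lead at most $-g$, **halt (type I)**.
2. Close every open trial whose lead is at least $h$. These trials *succeed*.
3. Open a trial $\mathcal A_t$ of weight $w=1+2\sum_i w_i$, where the sum is over the trials just closed. Give it the tickets $W+1,\dots,W+w$ and add $w$ to $W$. If $W\ge M$, **halt (type II)**.
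4. If the copy being followed has just closed, end the epoch. Otherwise, if a trial just opened holds ticket $U$, follow that trial from now on.
5. Play the decision of the copy being followed. Feed $\ell_t$ to the anchor and the open trials.

A halt also ends the epoch. When an epoch ends at time $t$, all its copies are discarded and the next epoch starts at time $t$.

---

The learner only ever switches to a fresh copy, so this is a restart rule. Each epoch contains at least one round and at most two restarts.

**Theorem 3.** Run Algorithm 1 with $g=h=64\rho$. With probability at least $1-\delta$, every $\rho$-easy pair $(I,u)$ has charged regret $O(\rho\log(T/\delta))$.

### 3.1 Proof of Theorem 3

Fix an epoch starting at time $a$. Steps 1–3 do not depend on $U$. Let $\omega$ be the time at which they would halt if left running, with $\omega=T$ if they never do.

A lead changes by at most one per round. So from the opening of a trial until it closes or time $\omega$ is reached, inclusive,
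$$-g-1\le\text{lead}\le h+1.\tag{1}$$

Call the epoch *won* in either of two cases:

- the learner follows a trial, and that trial succeeds;
- the learner follows no trial, and steps 1–3 halt with type I or never halt.

**Lemma 4.** Conditionally on the earlier epochs, an epoch is won with probability at least $p=1/8$.

*Proof.* A trial can be followed only if $U<M$. So if there is no type II halt at $\omega$, the epoch is won with probability at least $1/2$.

Suppose there is a type II halt, and let $W_+$ be the total weight of the trials that succeed by time $\omega$. At most $T$ trials are opened, so summing the definition of the weights gives
$$M\le W\le T+2W_+ .$$
Hence $W_+\ge M/4$. Each successful trial was opened before $\omega$, so its tickets are below $M$, and it is followed whenever it holds $U$. The winning probability is at least $W_+/(2M)\ge1/8$. ∎

**Lemma 5.** Let $(I,u)$ be $\rho$-easy and let $g=h$. An epoch $[a,e)\subseteq I$ with $e<T$ has charged regret at most $4\rho-h\cdot\mathbf 1\{\text{won}\}$.

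*Proof.* The learner follows at most two copies, each from its start. So the regret is at most $2\rho$, and the charges add at most $2\rho$.

If the followed trial succeeds, the learner's loss is at most
$$A_a[a,e)-h\le L_u[a,e)+\rho-h.$$
In the other winning case the learner stays with the anchor, and some trial opened at a time $r$ has lead at most $-g$ at time $e$. Then
$$A_a[a,e)\le A_a[a,r)+A_r[r,e)-g\le L_u[a,e)+2\rho-g.\tag{2}$$
This proves the lemma. ∎

The next lemma handles parts of epochs. It does not require $a\in I$.

**Lemma 6.** Let $(I,u)$ be $\rho$-easy and $[s,t)\subseteq I\cap[a,\omega)$. Then
$$A_a[s,t)-L_u[s,t)\le(h+1+\rho)(1+\log_2M).$$

*Proof.* Put $r_0=s$. If the trial opened at $r_k$ succeeds strictly before $t$, let $r_{k+1}$ be the time of its success. Let $r_n$ be the last time obtained in this way.

Weights at least double along this chain, so the trial opened at $r_n$ has weight at least $2^n$. Since $r_n<\omega$, that weight is below $M$, and so $n\le\log_2M$.

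The times $r_k$ cut $[s,t)$ into $n+1$ pieces. On each piece the anchor loses at most $h+1$ more than the trial opened at its start, by (1). That trial loses at most $\rho$ more than $u$. ∎

We now combine the lemmas. On any subinterval of an epoch, the learner's loss differs from the anchor's by the change in the lead of one trial. By (1), this is at most $g+h+2$. Lemma 6 therefore bounds the charged regret by $O(\rho\log T)$ on the parts of $I$ that lie in the first and last epochs meeting $I$.

For the epochs in between, let $Y_k=4\rho-h\cdot\mathbf 1\{\text{epoch }k\text{ is won}\}$, and let $Y_k=0$ if there is no $k$-th epoch. Since $h=8\rho/p$, Lemma 4 gives
$$\mathbb E\big[e^{Y_k/h}\mid\text{earlier epochs}\big]\le e^{p/2}\big(1-p(1-e^{-1})\big)\le1$$
whenever epoch $k$ exists. So for each $j$, the process $\exp\big(\sum_{k=j}^nY_k/h\big)$ is a nonnegative supermartingale in $n$.

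By the maximal inequality and a union bound over $j\le T$, with probability at least $1-\delta$ every sum of consecutive $Y_k$ is at most $h\ln(T/\delta)$. This event does not depend on $(I,u)$. Lemma 5 completes the proof. ∎

The proof uses only that the cost of each copy in each round is an observable number in $[0,1]$ determined by the loss sequence. That cost may therefore include the copy's own switching penalty, and the charge covers the switch at a restart.

## 4 Reducing the Number of Experts

Algorithm 1 may keep $T$ trials open. We now give the trials finite lifespans. A trial that expires passes on a constant fraction of its weight, so that chains can continue across expirations. As a result, the number of pieces needed to cover an interval is added to $\log T$ rather than multiplied by it.

Fix integers $1=n_0<n_1<\dots<n_K$, each dividing the next, with $n_{K-1}<T\le n_K$. Define
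$$m(n)=2\sum_{j<K:\;n_j\le n}\frac{n_{j+1}}{n_j}.$$

---

**Algorithm 2: Restart by Lottery, Full Version**

Set $M=4KT$, and keep one open trial at each level $j=0,\dots,K-1$. Run Algorithm 1 with steps 2 and 3 replaced as follows.

2. Close every open trial whose lead is at least $h$. It *succeeds* and gets the multiplier $\kappa=2$. Close every other trial whose level $j$ satisfies $n_j\mid t$. It *expires* and gets $\kappa=1/6$.
3. At each level $j$ with no open trial, open a trial $\mathcal A_t$ of weight $1+\lfloor\sum_i\kappa_iw_i\rfloor$. The sum is over the trials just closed at levels $j-1$, $j$ and $j+1$. Issue tickets to the new trials and update $W$ as before. If $W\ge M$, **halt (type II)**.

---

**Theorem 7.** Algorithm 2 with $g=h=384\rho$ runs $K+1$ copies of $\mathcal A$. With probability at least $1-\delta$, every $\rho$-easy pair $(I,u)$ has charged regret
$$O\big(\rho\,(m(|I|)+\log(T/\delta))\big).$$

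For $n_j=2^j$ this is $O(\rho\log(T/\delta))$, with $\lceil\log_2T\rceil+1$ copies.

For lifespans as in [LH22], fix $0<\epsilon\le1$ and let $n_{j+1}$ be the least power of two exceeding $n_j^{1+\epsilon}$. Then $K=O(\log\log T/\epsilon)$ and $n_{j+1}/n_j\le2n_j^\epsilon$. The $n_j$ are distinct powers of two, so $m(n)=O(n^\epsilon/\epsilon)$. This gives the last row of Table 1.

*Proof.* Inequality (1) and Lemma 5 are unchanged. We replace Lemmas 4 and 6.

*Winning probability.* At most $KT=M/4$ trials are opened, and each closed trial contributes to at most three new weights. At a type II halt we therefore have $W\le M/4+6W_++W/2$. Since $W\ge M$,
$$W_+\ge M/24.\tag{3}$$
So Lemma 4 holds with $p=1/48$, and again $h=8\rho/p$.

*Covering.* A level-$j$ block is an interval $[kn_j,(k+1)n_j)$. We claim that any $[s,t)$ can be tiled by at most $m=m(t-s)$ blocks, with the levels of neighbouring blocks differing by at most one.

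Start with $j=0$ and the interval $[s,t)$, and repeat the following step. The endpoints of the current interval are always multiples of $n_j$.

- If at most one multiple of $n_{j+1}$ lies strictly between the endpoints, tile the interval by at most $2n_{j+1}/n_j$ level-$j$ blocks and stop.
- Otherwise, cut at the first and last such multiples. Tile each of the two end pieces by between $1$ and $n_{j+1}/n_j$ level-$j$ blocks. Continue with the middle piece at level $j+1$.

The second case requires $n_{j+1}<t-s\le n_K$. So only levels counted in $m(t-s)$ are used, which proves the claim.

*Regret of the anchor.* Let $[s,t)\subseteq I\cap[a,\omega)$ and tile it as above. Each level-$j$ block is itself tiled by level-$j$ trials, all of which succeed except possibly the last.

This gives a chain of $n$ trials tiling $[s,t)$. Each trial after the first opens when its predecessor closes, and has at least $\kappa$ times the predecessor's weight. At most $m-1$ of these $n-1$ transitions are expirations. The last weight is thus at least $2^{n-1}12^{-(m-1)}$. It is also below $M$, so $n\le\log_2M+4m$. As in Lemma 6,
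$$A_a[s,t)-L_u[s,t)\le(h+1+\rho)(\log_2M+4m).\tag{4}$$
The rest of the proof of Theorem 3 applies unchanged. ∎

For convex losses, the lottery can be replaced by an average.

**Theorem 8.** Let $\mathcal K$ and the losses be convex. Run Algorithm 2 with $g=5\rho$ and $h=192\rho$, omitting $U$ and step 4. Play the convex combination that gives each open trial the coefficient $w_i/(2M)$ and gives the remainder to the anchor. This deterministic algorithm satisfies
$$\mathrm{Regret}(I,u)=O\big(\rho\,(m(|I|)+\log T)\big)$$
for every $\rho$-easy pair.

*Proof.* The coefficients of all trials played during an epoch sum to less than $1/2$. By convexity, on any subinterval of the epoch the learner's loss is at most the anchor's loss minus
$$\sum_i\frac{w_i}{2M}\,(\text{change in the lead of trial }i).$$
With (1) and (4), this bounds the regret in the first and last epochs meeting $I$.

Now take an epoch $[a,\omega)$ in between. The learner's loss on it is at most
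$$A_a[a,\omega)+\frac{g+1}2-\frac{hW_+}{2M}.$$
After a type I halt, (2) bounds the regret by $2\rho-g+(g+1)/2\le0$. After a type II halt, (3) bounds it by $\rho+3\rho-h/48=0$. ∎

**Corollary 9.** Fix a decision set, a comparator set and a class of $[0,1]$-valued losses. Suppose some randomized algorithm has expected regret at most $V$ on every sequence of length at most $T$. Then some randomized algorithm has expected regret $O((1+V)\log T)$ on every interval, against every comparator.

*Proof.* The law of the given algorithm's decision is a function of the past losses. View it as a deterministic algorithm on the set of distributions over $\mathcal K$, where the losses are linear. Apply Theorem 8 with $n_j=2^j$, and sample from the resulting distributions. ∎

## 5 Limits of the Restarting Technique

In this section, the adaptive regret of a randomized learner means the supremum of $\mathbb E\,\mathrm{Regret}(I,u)$ over loss sequences, intervals and comparators. The proofs are in the appendix.

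First, the logarithm in Corollary 9 is needed by every learner. The argument is the classical one for piecewise stationary sources [Mer93].

**Proposition 10.** Fix $c>0$ and let $1\le\rho\le T^{1/2-c}$. There is a game with convex $[0,1]$-valued losses and two comparators in which regret $\rho$ is attainable at all times, but every learner has adaptive regret $\Omega_c(\rho\log T)$.

Next, restart rules pay the logarithm even where FLH does not. Take $\ell_t(x)=(x-y_t)^2$ with $x,y_t\in[0,1]$. Let $\mathcal A$ predict $0$ in its first round and the mean of its observations afterwards. This is online gradient descent (OGD) with step size $1/(2k)$ in its $k$-th round. Its regret is at most $1+\ln T$, so Theorem 3 gives $O(\log^2T)$.

**Theorem 11.** For this problem and this $\mathcal A$:

1. every deterministic restart rule has adaptive regret $\Omega(T^{1/3})$;
2. every randomized restart rule has adaptive regret $\Omega(\log^2T)$.

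Finally, suppose each copy has regret $O(n^\alpha)$ after $n$ rounds. Theorem 7 gives $\tilde O(T^\alpha)$ on all intervals, and one may ask for the strongly adaptive bound $\tilde O(|I|^\alpha)$. This is attainable for $\alpha\ge1/2$ by [DGS15], and for $\alpha=0$ by Theorem 7. It fails for every exponent in between.

**Theorem 12.** For each $0<\alpha<1/2$ there is $c>0$ such that the following holds for all large $T$. There is an algorithm $\mathcal A$ on three actions such that, for every learner that plays mixtures of the decisions of copies of $\mathcal A$, some loss sequence has both of these properties:

1. every copy of $\mathcal A$ has regret at most $2n^\alpha$ after $n$ rounds, for every $n$;
2. the learner has expected regret at least $T^c|I|^\alpha$ on some interval $I$.

So for these exponents, the rate $n^\alpha$ assumed in the look-back recursion of [LH22] does not follow from the regret of the copies alone.

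## 6 Fast Rates and Dynamic Regret Minimization

We first give two problems that have logarithmic regret without exp-concavity. In the first the losses are linear, and the static rate is due to [HLGS17]. In the second the decision set is not convex.

**Corollary 13.** Fix $\gamma\in(0,1]$ and an integer $q\ge1$, and consider either of the following problems.

1. *Linear losses on the unit ball.* Here $\ell_t(x)=(1+\langle b_t,x\rangle)/2$ with $\|b_t\|\le1$. Call an interval $J$ regular if $\|\sum_{t\in J}b_t\|\ge\gamma|J|$.
2. *Online PCA on the unit sphere.* Here $\ell_t(x)=1-x^\top B_tx$, where $B_t$ is positive semidefinite and $\|B_t\|\le1$. Call $J$ regular if the top two eigenvalues of $\sum_{t\in J}B_t$ differ by at least $\gamma|J|$.

Restart Follow-the-Leader by Algorithm 2, with $n_j=2^j$ and $\rho=q+4(1+\ln T)/\gamma$. With probability at least $1-\delta$, the regret is
$$O\big((q+\gamma^{-1}\log T)\log(T/\delta)\big)$$
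on every interval $I$ whose subintervals of length at least $q$ are all regular. No regularity is needed outside $I$.

*Proof.* By the be-the-leader lemma [KV05], the regret of a copy is at most $\sum_t(\ell_t(x_t)-\ell_t(x_{t+1}))$, where the $x_t$ are its leaders. The first $q$ terms are at most one each. Consider a term in which the copy has seen $n\ge q$ rounds, all inside $I$.

In the first problem the leader moves by at most $2/(\gamma n)$. In the second, the Davis–Kahan theorem [YWS15] says that a symmetric perturbation of norm at most one turns the top eigenvector by an angle with sine at most $2/\mathrm{gap}\le2/(\gamma n)$. The loss changes by at most twice this sine.

In both problems the term is at most $4/(\gamma n)$. So $(I,u)$ is $\rho$-easy for every $u$, and Theorem 7 applies. ∎

Restarts also suffice for dynamic regret.

**Corollary 14.** Let $\mathcal K=[0,1]^d$, let the losses be $\beta$-smooth with $\beta\ge1$, and let every pair be $\rho$-easy. Run Algorithm 2 with $n_j=2^j$, and let $R=O(\rho\log(T/\delta))$ be the bound of Theorem 7. With probability at least $1-\delta$, every comparator sequence with path length $\mathcal P=\sum_t\|u_{t+1}-u_t\|_1$ satisfies
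$$\sum_t\big(\ell_t(x_t)-\ell_t(u_t)\big)=O\big(R+(\beta dT)^{1/3}(R\mathcal P)^{2/3}\big).$$

*Proof.* Condition on the event of Theorem 7. For an integer $N\ge1$, put $\hat u_t=\lfloor Nu_t+\xi\rfloor/N$ coordinatewise, with a single $\xi$ uniform on $[0,1)$.

Then $\hat u_t\in\mathcal K$, $\mathbb E\hat u_t=u_t$ and $\mathbb E\|\hat u_t-u_t\|_2^2\le d/(4N^2)$. The sequence $\hat u_t$ changes at most $N\mathcal P$ times in expectation. Apply the bound $R$ on each of its constant pieces, and use smoothness. The dynamic regret is at most
$$R(1+N\mathcal P)+\frac{\beta dT}{8N^2}.$$
If $0<R\mathcal P\le T$, take $N=\lceil(\beta dT/(R\mathcal P))^{1/3}\rceil$. If $R\mathcal P>T$, the trivial bound $T$ suffices. If $\mathcal P=0$, the regret is at most $R$. ∎

For smooth strongly convex losses, OGD has $\rho=O(\log T)$ [HAK07]. Randomly restarted OGD thus attains the optimal rate $\tilde O(1+T^{1/3}\mathcal P^{2/3})$ of [BW21, BW22] on the cube, without knowing $\mathcal P$.

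## 7 Conclusion

We gave a reduction from regret to adaptive regret that needs neither convexity nor curvature, and whose only action on the learner is to restart it. It loses a factor $O(\log T)$, which is optimal, and it works with the sparse expert schedules developed for FLH.

The background copies now serve only to time the restarts. We do not know the least number of them that preserves the bound $O(\rho\log T)$ for general losses.

## Appendix A: Proof of Proposition 10

Let $\eta=1/(2\rho)$ and $\mathcal K=[-1,1]$, with comparators $\pm1$. The losses are
$$\ell_t(x)=\frac12-\frac{\ln(1+\eta xy_t)}{4\eta},\qquad y_t\in\{\pm1\}.$$
They are convex and take values in $[0,1]$. Up to a shift and the factor $1/(4\eta)$, this is the logarithmic loss of assigning probability $(1+\eta xy)/2$ to the outcome $y$. The uniform Bayes mixture of the two comparators therefore has regret at most $\ln2/(4\eta)\le\rho$.

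Let a learner have adaptive regret $R$. By convexity we may replace its decisions by their expectations. It then defines a probability distribution $Q$ on outcome sequences.

Take $N=\lfloor T/n\rfloor$ consecutive blocks of length $n=\lceil2\eta^{-2}\ln(2T)\rceil$. Under $P_j$, let the outcomes be independent, with mean $-\eta$ in the first $j-1$ blocks and mean $\eta$ in block $j$. The regret bounds on these two intervals give $Q\ge e^{-8\eta R}P_j$ pointwise on the first $j$ blocks.

Let $E_j$ be the event that block $j$ is the first block with a positive sum. These events are disjoint, and Hoeffding's inequality gives $P_j(E_j)\ge1-je^{-n\eta^2/2}\ge1/2$. Hence
$$1\ge\sum_jQ(E_j)\ge\frac N2e^{-8\eta R}.$$
So $R\ge(\rho/4)\ln(N/2)=\Omega_c(\rho\log T)$. ∎

## Appendix B: Proof of Theorem 11

A *run* is a maximal interval played by one copy. The *age* in a round is the number of observations that copy has already seen.

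Consider a run with observations $y_1,\dots,y_n$ and running means $\mu_k$, where $\mu_0=0$. The identity $\sum_k(y_k-\mu_n)^2=\sum_k(1-1/k)(y_k-\mu_{k-1})^2$ shows that its regret against $u$ equals
$$\sum_{k=1}^n\frac{(y_k-\mu_{k-1})^2}{k}-n(\mu_n-u)^2.\tag{5}$$

**Part 1.** Let $b=\lfloor T^{1/3}\rfloor$. Simulate the rule, and set $y_t=1/2$ when the age is below $2b^2$ and $y_t=1$ otherwise.

Suppose some run reaches length $2b^2+b$. Its predictions in the last $b$ of these rounds are at most $3/4$, so its regret there against $1$ is at least $b/16$.

Otherwise there are at least $T/(3b^2)\ge b/3$ runs. By (5), each has regret at least $\frac14-\frac{(b/2)^2}{2b^2}=\frac18$ against $1/2$. The total regret is at least $b/24$.

**Part 2.** Let $T$ be large, and set
$$\Delta=T^{-1/16},\qquad \lambda=2^{-13}\ln T,\qquad L=\Big\lfloor\frac{\lambda}{8\Delta^2}\Big\rfloor,\qquad k=\Big\lfloor\frac{\log_2T}8\Big\rfloor.$$
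We use sequences $y_t=3/4+\xi_t+\Delta z_t$, where $\xi_t=(-1)^t/8$ and $z_t\in\{0,1\}$. The ones of $z$ form at most $\lfloor T^{1/4}/3\rfloor$ *bursts*. Each burst is preceded by $\lceil T^{3/4}\rceil$ zeros and has length $jL$ for some $1\le j\le k$. The sequence is padded with zeros at the end.

Since $kL=O(T^{1/8}\log^2T)$, an interval of length $n>T^{1/4}$ containing $Z$ ones satisfies
$$Z\le kL(nT^{-3/4}+1),\qquad\text{hence}\qquad \frac Zn=o(1)\quad\text{and}\quad\frac{\Delta^2Z^2}n=o(1).\tag{6}$$

At age $n\ge1$ the prediction in round $t$ is $3/4+\theta_t+\Delta\phi_t$. Here $\theta_t\in\{0,-\xi_t/n\}$, and $\phi_t$ is the fraction of ones the copy has seen. Call round $t$ *alert* if $z_t=1$ and the age lies in $[T^{1/16},T^{1/4}]$. We show that the learner pays both for being alert and for not being alert.

*The cost of being alert.* Apply (5) with $u=3/4$ to a run of length $n$ containing $Z$ ones. The first numerator is at least $25/64$, and the others are at least $(1/8-\Delta)^2\ge1/256$. The subtracted term is at most $1/32+2\Delta^2Z^2/n$. So the regret of the run is at least
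$$\frac{H_n}{256}-\frac{2\Delta^2Z^2}n,$$
where $H_n$ is the $n$-th harmonic number.

Let $X$ be the number of alert rounds in the run. If $n>T^{1/4}$, the last term is $o(1)$ by (6). Otherwise $Z^2/n\le Z\le X+T^{1/16}+1$. In both cases the regret is at least $H_n/512-2\Delta^2X$.

If $X>0$, then $n>T^{1/16}$ and so $H_n/512\ge\lambda$. Moreover, all alert rounds of one run lie in one burst. Writing $X_B$ for the number of alert rounds in burst $B$, we obtain
$$\mathrm{Regret}([0,T),3/4)\ge\sum_B\big(\lambda\,\mathbf 1\{X_B>0\}-2\Delta^2X_B\big).\tag{7}$$

*The cost of not being alert.* Inside a burst, compare with $v=3/4+\Delta$. A round of age zero has regret at least $3/8$. Any other round has regret
$$(x_t-v)^2-2(x_t-v)\xi_t\ \ge\ (x_t-v)^2+2\Delta(1-\phi_t)\xi_t.$$
Along the part of a run inside the burst, $1-\phi_t\in[0,1]$ is nonincreasing and $\xi_t$ alternates in sign. So the last terms sum to at least $-\Delta/4$ over that part.

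At ages above $T^{1/4}$, (6) gives $|x_t-v|\ge\Delta/2$. A run has at most $T^{1/16}+1$ rounds of age below $T^{1/16}$. Therefore each run contributes at least $\Delta^2/4$ for each of its non-alert rounds in the burst, less $o(1)$ in total. It contributes a further $3/8$ if it starts inside the burst. At most one run meeting the burst starts before it, so
$$\mathrm{Regret}(B,v)\ge\frac{\Delta^2}4\big(|B|-X_B\big)-1.\tag{8}$$

*Choosing the bursts.* We fix the burst lengths one at a time. Given the earlier lengths, let $p_j$ be the probability of an alert round among the first $jL$ rounds of the next burst. This probability does not depend on whether the burst continues beyond those rounds.

If $p_k<1/2$ for some burst, give that burst length $kL$ and stop. By (8), its expected regret is at least $\Delta^2kL/8-1=\Omega(\log^2T)$.

Otherwise give each burst the length $jL$, where $j$ maximizes $2^{-j}p_j$. Then $\sum_{i\le j}p_i\le2p_j$ and $p_j\ge2^{-k}\ge T^{-1/8}$. Also $\mathbb EX_B\le L\sum_{i\le j}p_i$ and $2\Delta^2L\le\lambda/4$. So each term of (7) has expectation at least $\lambda p_j/2$. The expected regret on $[0,T)$ is then $\Omega(T^{1/8}\log T)$, which is larger than claimed. ∎

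## Appendix C: Proof of Theorem 12

Set $N=\lceil T^{\alpha/2}\rceil$, $b=\lfloor T^{\alpha^2/2}\rfloor$ and $S=\lceil bT^{1-7\alpha/4}\rceil$. Take $\lfloor T/S\rfloor$ consecutive periods of length $S$, and call the first $b$ rounds of each period a *burst*. There are $\Theta(T^{7\alpha/4})$ burst rounds in all.

Let $\xi_t$ be independent uniform signs in bursts and zero elsewhere. The three actions have losses
$$\text{reference: }\ \frac12,\qquad\text{safe: }\ \frac12+\frac1N,\qquad\text{risky: }\ \frac{1+\xi_t}2 .$$
The algorithm $\mathcal A$ plays the safe action for $N$ rounds and the risky action afterwards, with one exception. While it is in its first $N$ rounds, it moves to the risky action early, and for good, if the sum of the $\xi_t$ it has seen is negative and it has seen at least $N$ rounds' worth of this sum. Since that condition cannot hold before round $N$, the exception is never triggered, and $\mathcal A$ ignores its input. The comparator set consists of the reference action alone.

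**The copies have small regret.** Call a sequence *good* if, for every $N\le n\le T$, every interval of length at most $n$ has $\sum\xi_t\le n^\alpha$. Such an interval contains at most
$$b(n/S+2)\le n^{7\alpha/4}+2n^\alpha\le3n^{7\alpha/4}$$
burst rounds. By Hoeffding's inequality and a union bound, a sequence fails to be good with probability at most $T^3\exp(-N^{\alpha/4}/6)\le1/T$.

On a good sequence, a copy has regret at most $1+n^\alpha/2\le2n^\alpha$ after $n$ rounds. This is the first property.

**The learner has large regret.** Let $q_t\in[0,1]$ be the learner's weight on the risky action, averaged over its internal randomness. It is a function of the earlier signs, and the remaining weight is on the safe action. The regret in round $t$ is
$$\frac{1-q_t}N+\frac{q_t\xi_t}2.$$

Suppose first that every burst $B$ has $\mathbb E\sum_{t\in B}q_t\le b/2$. The second term has mean zero, so the regret on $[0,T)$ has expectation $\Omega(T^{7\alpha/4}/N)=\Omega(T^{5\alpha/4})$. Sequences that are not good contribute at most one to this expectation. So some good sequence has regret $\Omega(T^{\alpha/4})\cdot T^\alpha$ on $[0,T)$.

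Otherwise some burst $B$ has $\mathbb E\sum_{t\in B}q_t>b/2$. Put $Z=\sum_{t\in B}q_t\xi_t$. Then $\mathbb EZ=0$ and $\mathbb EZ^2=\mathbb E\sum_{t\in B}q_t^2\ge b/4$. Expanding one increment at a time gives
$$\mathbb EZ^4\le\sum_{i=0}^{b-1}(6i+1)\le3b^2.$$
By Hölder's inequality,
$$\mathbb E\max(Z,0)=\frac12\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{2(\mathbb EZ^4)^{1/2}}\ge\frac{\sqrt b}{28}.$$
Sequences that are not good contribute at most $b/T$. So some good sequence has regret $\Omega(\sqrt b)=\Omega(b^{1/2-\alpha})\cdot|B|^\alpha$ on $B$.

In both cases the second property holds for large $T$, with any $c<\alpha^2(1-2\alpha)/4$. ∎
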